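\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\obj}{\Upsilon}
\newcommand{\pg}{\mathsf{pg}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}

\title{Policy Gradient Guided by Tree Learning:\\
Global Convergence without Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PG-MCTL learns in non-Markov decision processes by mixing a policy trained by
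policy gradient (PG) with one trained by Monte Carlo tree learning (MCTL). Its
convergence theorem \citep{Morimura24} asserts that the policy gradient vanishes
if the tree learns on the faster timescale, and gives neither a rate nor an
optimality guarantee. We first show that this conclusion fails on a three-step
problem for every square-summable PG learning rate, and that an averaged form
holds when the timescales are reversed. We then replace the tree backup, keep the
PG update, and prove a stronger theorem. With a fixed mixing probability, the
gradient vanishes almost surely on a single timescale. For analytic policy models
with bounded iterates, the PG parameter also converges, and the tree attains the
best return possible with the limiting PG policy. With a learned mixing
probability, the return converges almost surely to the global optimum for any two
Robbins--Monro learning rates, however limited the policy model is. Suitable
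rates give error $o(n^{-1+\varepsilon})$ at episode $n$. In both settings, tuned
rates give a mean squared gradient of $O(N^{-1/2})$ over $N$ episodes, with a
constant that does not involve the size of the tree.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Policy gradient (PG) methods improve a parameterized policy by stochastic ascent
on the expected return \citep{Williams92}. They generalize across situations, but
with a general policy model one can only expect them to find a stationary point.
Monte Carlo tree search (MCTS) keeps separate statistics for each situation
\citep{Kocsis06}. It is not limited by a policy model, but the tree it has to
explore can be enormous. Neither approach needs the Markov property, so both apply
to reinforcement learning (RL) in history-based decision processes (HDPs), which
include partially observable control and sequence generation.

\citet{Morimura24} combine the two in PG-MCTL. A tree is grown from real episodes
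by Monte Carlo tree learning (MCTL), and each action is drawn from the tree with
probability $\lambda$ and from the PG policy otherwise. Their Theorem~1 states
that the gradient of the mixture's return with respect to the PG parameter tends
to zero. It assumes a compact parameter space and a PG learning rate $\alpha_n$
that is negligible compared with the tree's rate $1/n$. No convergence rate is
given. Whether the tree can lead PG out of a poor local optimum is left as a
question for future work.

This paper strengthens that theorem, and has to correct it first. The original
tree backup does not perform ascent on the return, so it can undo the progress of
PG indefinitely. We construct an HDP with three decisions on which, almost surely,
the gradient does not tend to zero for any square-summable $\alpha_n$. Under the
theorem's own conditions, the gradient eventually stays bounded away from zero
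(Proposition~\ref{prop:counter}). An averaged guarantee does hold for the
unchanged algorithm, in the opposite regime $n\alpha_n\to\infty$
(Proposition~\ref{prop:reverse}).

Some change to the algorithm is therefore necessary. We keep the form of the
mixture and the PG update, and give the tree a multiplicative backup. It extends
the mirror-descent update of \citet{Kozuno21} to a tree that shares control with
another learner. Our main result, Theorem~\ref{thm:main}, gives the following.
\begin{itemize}
\item With fixed $\lambda$, the gradient vanishes almost surely for every
Robbins--Monro sequence $\alpha_n$, and the tree may use the same sequence. For
analytic models under the original conditions on the parameter space and on
$\alpha_n$, the PG parameter converges and the tree is asymptotically optimal for
its limit.
\item With $\lambda$ learned by the tree, the return converges almost surely to
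the optimum over all history-dependent policies. This needs no compactness, no
expressiveness of the model, and no relation between the learning rates. With
suitable rates, the optimality gap and the gradient are both
$o(n^{-1+\varepsilon})$.
\item In both settings the mixture attains the $O(N^{-1/2})$ stationarity rate of
plain PG, with no dependence on the number of histories. With learned $\lambda$,
the same run has $O(\sqrt N)$ regret.
\end{itemize}

Section~\ref{sec:prelim} fixes the setting and recalls PG-MCTL.
Section~\ref{sec:main} contains our results, Section~\ref{sec:related} relates them
to earlier work, and Section~\ref{sec:conclusion} concludes. All proofs are in
Appendix~\ref{app:proofs}.

\section{Preliminaries}
\label{sec:prelim}

We describe HDPs in Section~\ref{sec:hdp}, and the two components of PG-MCTL in
Sections~\ref{sec:pg} and~\ref{sec:mctl}.

\subsection{Problem setting}
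\label{sec:hdp}

An episodic HDP has finite sets $\calO$ of observations and $\calA$ of actions,
with $\abs{\calA}\ge2$, and decision times $t=0,\dots,T$. A history is
$h_t=[o_0,a_0,\dots,a_{t-1},o_t]$, and $\calH$ is the set of all histories. The
unknown environment draws $o_0\sim p_{\rm ini}$ and
$o_{t+1}\sim p_{\rm o}(\cdot|h_t,a_t)$, and pays $r_t=f_{\rm r}(h_t,a_t)$. The
return from time $t$ is $g_t\triangleq r_t+\dots+r_T$. We normalize so that
$r_t\ge0$ and $g_0\le1$. A policy $\pi(a|h)$ has expected return
$\obj(\pi)\triangleq\E^\pi[g_0]$, and $\obj^*\triangleq\max_\pi\obj(\pi)$.

Let $p(h)$ be the product of the observation probabilities along $h$. A policy
visits $h$ with probability $p(h)$ times the product of its action probabilities
along $h$. We write
\[
 L\triangleq T+1,\qquad K\triangleq\abs{\calA}^{L},
\]
and let $S$ be the number of histories that a fixed deterministic optimal policy
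visits with positive probability. If observations are deterministic, then $S=L$.

\subsection{Policy gradient for a mixture}
\label{sec:pg}

PG-MCTL mixes a PG policy $\pi^\theta$, $\theta\in\bbR^d$, and a tree policy
$\pi^\omega$:
\begin{equation}
 \pi^{\theta,\omega}(a|h)\triangleq(1-\lambda(h))\,\pi^\theta(a|h)+\lambda(h)\,\pi^\omega(a|h).
 \label{eq:mix}
\end{equation}
Episode $n\ge1$ is played with $\pi^{\theta_n,\omega_n}$, and then
\begin{equation}
 \theta_{n+1}=\theta_n+\alpha_n\hat\nabla_n,\qquad
 \hat\nabla_n\triangleq\sum_{t=0}^T\rho_t\,\nabla_\theta\log\pi^{\theta_n}(a_t|h_t)\,(g_t-b(h_t)).
 \label{eq:pg}
\end{equation}
Here
$\rho_t\triangleq(1-\lambda(h_t))\pi^{\theta_n}(a_t|h_t)/\pi^{\theta_n,\omega_n}(a_t|h_t)\in[0,1]$,
and the baseline $b(h)\in[0,1]$ may depend on earlier episodes. Initial parameters
and learning rates are deterministic, and learning rates are positive. We
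abbreviate
\[
 \obj(\theta,\omega)\triangleq\obj(\pi^{\theta,\omega}),\quad
 \obj_n\triangleq\obj(\theta_n,\omega_n),\quad
 \nabla_n\triangleq\nabla_\theta\obj(\theta_n,\omega_n),\quad
 \Delta_n\triangleq\obj^*-\obj_n,
\]
and write $\E_n$ for expectation given the first $n-1$ episodes.

\begin{assumption}
\label{as:smooth}
Each $\pi^\theta(a|h)$ is positive and twice continuously differentiable on
$\bbR^d$. There are $B>0$ and a convex set $\Theta\subseteq\bbR^d$ containing all
iterates on which $\norm{\nabla_\theta\log\pi^\theta(a|h)}\le B$ and
$\norm{\nabla^2_\theta\log\pi^\theta(a|h)}\le B^2$.
\end{assumption}

This assumption is in force throughout. The bounds are automatic if the iterates
lie in a compact set, as in \citet{Morimura24}, but $\Theta=\bbR^d$ is allowed.
Put $G\triangleq LB$. Then $\norm{\hat\nabla_n}\le G$, and the likelihood-ratio
identity gives $\E_n\hat\nabla_n=\nabla_n$.

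\subsection{Monte Carlo tree learning}
\label{sec:mctl}

The tree of \citet{Morimura24} stores a return estimate $q(h,a)$ and an inverse
visit count $u(h,a)$, initially $0$ and $1$. For $\beta,C\ge0$, its policy is
\begin{equation}
 \pi^\omega(a|h)\propto\exp\big(\beta\{q(h,a)+C\,v(h,a)\}\big),\qquad
 v(h,a)\triangleq\sqrt{u(h,a)\log\textstyle\sum_{a'}1/u(h,a')}.
 \label{eq:softuct}
\end{equation}
After episode $n$, each visited pair $(h_t,a_t)$ is updated by
\begin{equation}
 q_{n+1}=q_n+\gamma_n(g_t-q_n),\qquad
 u_{n+1}=u_n-\gamma_n\frac{u_n}{1+u_n},\qquad
 \gamma_n\triangleq\min\Big\{\iota_n u_n,\frac Mn\Big\}.
 \label{eq:avg}
\end{equation}
Here $M\in(0,\infty)$ is a hyper-parameter. The inclusion factor $\iota_n$ is $1$
for $t=0$ and $\min\{1/u_n(h_{t-1},a_{t-1})-1,\,1\}$ otherwise. We call
Eqs.~\eqref{eq:softuct}--\eqref{eq:avg} the \emph{averaging backup}.

Theorem~1 of \citet{Morimura24} concerns this backup with constant $\lambda$. It
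asserts that $\nabla_n\to0$ if the parameter space is compact, $\pi^\theta$ has
bounded first and second derivatives, and
\begin{equation}
 \textstyle\sum_n\alpha_n=\infty,\qquad\sum_n\alpha_n^2<\infty,\qquad n\alpha_n\to0.
 \label{eq:old}
\end{equation}

\section{Convergent policy gradient guided by a tree}
\label{sec:main}

Section~\ref{sec:limits} examines what the averaging backup can guarantee. We
introduce its replacement in Section~\ref{sec:approach}, derive two one-step
inequalities in Section~\ref{sec:analysis}, and state the main theorem in
Section~\ref{sec:impl}.

\subsection{Limits of the averaging backup}
\label{sec:limits}

Under Eq.~\eqref{eq:old}, a two-timescale analysis treats the tree as being at its
equilibrium $\varphi(\theta)$. The PG parameter then follows the vector field
$\nabla_\theta\obj(\theta,\omega)|_{\omega=\varphi(\theta)}$. The last step of the
original proof infers stationarity from the boundedness of $\obj$. However,
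$\varphi(\theta)$ does not maximize $\obj(\theta,\cdot)$, so this field need not be
a gradient and can have closed orbits.

\begin{proposition}
\label{prop:counter}
Fix any $\lambda\in(0,1)$, $\beta>0$, $C\ge0$, and $M\in(0,\infty)$. There are an
HDP with $T=\abs{\calO}=\abs{\calA}=2$ and a $C^\infty$ policy model satisfying
Assumption~\ref{as:smooth} with $\Theta=\bbR^2$ for which the following holds
under the averaging backup. If $\norm{\theta_1}\ge1$ and
$\sum_n\alpha_n^2<\infty$, then the iterates stay in a deterministic compact set
and
\[
 \limsup_{n\to\infty}\norm{\nabla_n}>0\quad\text{a.s.}
\]
If in addition $n\alpha_n\to0$, or if $\sup_n n\alpha_n<\infty$ and
$\norm{\theta_1}$ is large enough, then $\liminf_n\norm{\nabla_n}>0$ a.s.
\end{proposition}

The original theorem is thus false as stated, and no other Robbins--Monro sequence
$\alpha_n$ restores its conclusion. An averaged version is true when PG is the
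faster learner.

\begin{proposition}
\label{prop:reverse}
Under the averaging backup with any fixed $\lambda$, for all $N$,
\[
 \sum_{n=1}^N\alpha_n\,\E\norm{\nabla_n}^2
 \le1+G^4\sum_{n=1}^N\alpha_n^2+\beta ML\,(1+C\abs{\calA})(1+\log N).
\]
In particular, if $\alpha_n\to0$ and $n\alpha_n\to\infty$, then
$\liminf_n\norm{\nabla_n}=0$ a.s.
\end{proposition}

With $\alpha_n=n^{-1/2}$, the weighted mean of $\E\norm{\nabla_n}^2$ is
$O(N^{-1/2}\log N)$. Together, the two propositions place the threshold for
$\liminf_n\norm{\nabla_n}=0$ at $\alpha_n\asymp1/n$.

\subsection{General approach}
\label{sec:approach}

We now let each node $h$ store a positive distribution $\omega(\cdot|h)$ on a set
$\calI$ of \emph{choices}. The agent draws $i\sim\omega(\cdot|h)$ and then
$a\sim P^\theta(\cdot|h,i)$, so that
$\pi^{\theta,\omega}(a|h)=\sum_i\omega(i|h)P^\theta(a|h,i)$. We consider two
settings, both of the form of Eq.~\eqref{eq:mix}.
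\begin{itemize}
\item \textbf{Fixed mixing.} A function $\lambda:\calH\to[0,1]$ is given,
$\calI=\calA$, and
\[
 P^\theta(a|h,i)=(1-\lambda(h))\pi^\theta(a|h)+\lambda(h)\mathbf 1\{a=i\}.
\]
Thus $\pi^\omega=\omega$. Initially $\omega$ is uniform.
\item \textbf{Adaptive mixing.} Here $\calI=\calA\cup\{\pg\}$. A choice
$i\in\calA$ plays action $i$, and $P^\theta(\cdot|h,\pg)=\pi^\theta(\cdot|h)$. Thus
$\lambda(h)=1-\omega(\pg|h)$ and $\pi^\omega(a|h)=\omega(a|h)/\lambda(h)$.
Initially $\omega(a|h)=\lambda_1/\abs{\calA}$ for $a\in\calA$, where
$\lambda_1\in(0,1)$.
\end{itemize}
\citet{Morimura24} also propose to learn $\lambda$, as a part of $\theta$. In our
adaptive setting it is a part of the tree.

The \emph{multiplicative backup} with learning rate $\eta_n$ is as follows. After
episode $n$, put
\[
 \ell\triangleq1-g_0,\qquad
 \mu_t\triangleq\pi^{\theta_n,\omega_n}(a_t|h_t),\qquad
 x_t\triangleq\prod_{t'<t}\mu_{t'},\qquad
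 y_L\triangleq\frac{\eta_n\ell}{x_L+\eta_n\ell}.
\]
For $t=T,\dots,0$, set
\begin{equation}
 y_t\triangleq\mu_t\,y_{t+1},\qquad
 \omega_{n+1}(i|h_t)=\omega_n(i|h_t)\,\frac{1-P^{\theta_n}(a_t|h_t,i)\,y_{t+1}}{1-y_t}.
 \label{eq:mult}
\end{equation}
Other nodes are unchanged. Each $\omega_{n+1}(\cdot|h_t)$ is again a positive
distribution, because $y_{t+1}<1$ and
$\sum_i\omega_n(i|h_t)P^{\theta_n}(a_t|h_t,i)=\mu_t$. A choice is penalized in
proportion to its probability of producing the action that was taken, so the tree
also learns from actions supplied by PG.

\subsection{Convergence analysis}
\label{sec:analysis}

Let $d_n(h)$ be the probability of visiting $h$ in episode $n$. Let $W_n(h,i)$ be
the expectation of $g_0$ under $(\theta_n,\omega_n)$ given history $h$ and choice
$i$ there. Define
\[
 V_n\triangleq\sum_{h\in\calH}p(h)\,d_n(h)\Var_{i\sim\omega_n(\cdot|h)}\big[W_n(h,i)\big],\qquad
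 e_n\triangleq2G^4\alpha_n^2+2LK\eta_n^2.
\]
The first inequality says that both learners ascend $\obj$ and interfere with each
other only at second order. It takes the place of timescale separation.

\begin{proposition}
\label{prop:ascent}
In both settings, Eqs.~\eqref{eq:pg} and~\eqref{eq:mult} give
\begin{equation}
 \E_n\obj_{n+1}\ge\obj_n+\alpha_n\norm{\nabla_n}^2+\eta_nV_n-e_n.
 \label{eq:ascent}
\end{equation}
Moreover, $\abs{\obj_{n+1}-\obj_n}\le G^2\alpha_n+L\eta_n$ and
$\norm{\nabla_{n+1}-\nabla_n}\le2G^3\alpha_n+2LG\eta_n$.
\end{proposition}

The second inequality is global. Fix a policy $\pi^\circ$ and a choice
$i^\circ(h)$ for each $h$. Let $w(h)$ be the product of the action probabilities
of $\pi^\circ$ along $h$, and define
\[
 D_n\triangleq\sum_{h:\,p(h)>0}w(h)\log\frac1{\omega_n(i^\circ(h)|h)},\qquad
 \delta_n\triangleq\max_h\norm{P^{\theta_n}(\cdot|h,i^\circ(h))-\pi^\circ(\cdot|h)}_1.
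\]

\begin{proposition}
\label{prop:compare}
In both settings,
\begin{equation}
 \E_nD_{n+1}\le D_n-\eta_n\big(\obj(\pi^\circ)-\obj_n-L\delta_n\big)+K\eta_n^2.
 \label{eq:compare}
\end{equation}
\end{proposition}

\subsection{Implementation}
\label{sec:impl}

The algorithm plays one episode and then applies Eqs.~\eqref{eq:pg}
and~\eqref{eq:mult}, both evaluated at $(\theta_n,\omega_n)$. It needs no
simulator. A node is created on its first visit, and a backup costs
$O(L\abs{\calA})$ operations.

\begin{theorem}
\label{thm:main}
Let Assumption~\ref{as:smooth} hold, and update by Eqs.~\eqref{eq:pg}
and~\eqref{eq:mult}. For all learning rates and all $N$,
\begin{align}
 \sum_{n=1}^N\alpha_n\,\E\norm{\nabla_n}^2&\le1+2\sum_{n=1}^N\big(G^4\alpha_n^2+LK\eta_n^2\big)
 &&\text{in both settings,}
 \label{eq:stat}\\
 \sum_{n=1}^N\eta_n\,\E\Delta_n&\le S\log\frac{\abs{\calA}}{\lambda_1}+K\sum_{n=1}^N\eta_n^2
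 &&\text{with adaptive mixing.}
 \label{eq:regret}
\end{align}
Suppose further that $\sum_n\alpha_n=\sum_n\eta_n=\infty$ and
$\sum_n(\alpha_n^2+\eta_n^2)<\infty$. Then, almost surely, $\obj_n$ converges and
the following statements hold.

\smallskip\noindent With fixed mixing:
\begin{itemize}
\item[\rm(i)] If $\eta_n=O(\alpha_n)$, then $\nabla_n\to0$.
\item[\rm(ii)] On the event that $\theta_n$ has a limit $\theta_\infty$, we have
$\obj_n\to\max_\omega\obj(\theta_\infty,\omega)$, where the maximum is over all tree
policies.
\item[\rm(iii)] The limit $\theta_\infty$ exists if $\pi^\theta$ is real analytic
in $\theta$, $\Theta$ is compact, $\alpha_n=O(\eta_n)$, and
$\sum_n\eta_n^2\tau_n^{2r}<\infty$ for some $r>1$, where
$\tau_n\triangleq1+\sum_{k<n}\alpha_k$.
\end{itemize}
With adaptive mixing:
\begin{itemize}
\item[\rm(iv)] $\obj_n\to\obj^*$ and $\nabla_n\to0$.
\item[\rm(v)] If $\alpha_n=O(\eta_n)$, then $\theta_n$ converges in $\bbR^d$. If also
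$\eta_n=\eta_1n^{-\kappa}$ with $\frac12<\kappa<1$, then
\[
 \Delta_n+\norm{\nabla_n}=o(n^{-r})\qquad\text{for every }r<2\kappa-1.
\]
\end{itemize}
\end{theorem}

Every sequence $\alpha_n$ allowed by Eq.~\eqref{eq:old} is covered. With
$\eta_n=\alpha_n$ it meets the rate conditions of (i) and (iii) at once, since
$\tau_n=O(\log n)$. With $\eta_n=n^{-\kappa}$ it meets those of (v). Much larger
steps are also admissible: $\alpha_n=\eta_n=n^{-\kappa}$ is allowed in (i) for
$\frac12<\kappa\le1$ and in (iii) for $\frac34<\kappa\le1$. Analytic models include
softmax policies computed by LSTM networks, as used by \citet{Morimura24}.

For a budget of $N$ episodes, take $\alpha_n=1/(G^2\sqrt N)$ and
$\eta_n=1/\sqrt{LKN}$. Then Eqs.~\eqref{eq:stat} and~\eqref{eq:regret} give
\begin{equation}
 \frac1N\sum_{n=1}^N\E\norm{\nabla_n}^2\le\frac{5L^2B^2}{\sqrt N},\qquad
 \frac1N\sum_{n=1}^N\E\Delta_n\le\Big(1+S\log\frac{\abs{\calA}}{\lambda_1}\Big)\sqrt{\frac{LK}{N}}.
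 \label{eq:tuned}
\end{equation}
The first bound is informative long before the tree can be explored. The second
must depend exponentially on the horizon. Indeed, a Bernoulli bandit with
$\abs{\calA}^T$ arms is an HDP with $S\le T+2$: the actions $a_0,\dots,a_{T-1}$
name an arm and $o_T$ is its reward. For $T\ge1$ and $N\ge\abs{\calA}^T$, every
algorithm has worst-case average regret $\Omega(\sqrt{\abs{\calA}^T/N})$ on this
class \citep{Auer02}.

With adaptive mixing, global optimality comes from the tree taking control
wherever the PG policy is suboptimal. The constant in (v) depends on the HDP and on
the sample path.

\section{Related work}
\label{sec:related}

The closest work is \citet{Morimura24}, from which we take the mixture and the PG
update. We know of no later convergence analysis of PG-MCTL. Expert iteration
\citep{Anthony17} also couples a tree with a parameterized policy, but it plans
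with a simulator.

For PG alone in non-Markov processes, \citet{Kar26} prove almost sure stationarity
and an $O(N^{-1/2})$ rate under bounds like Assumption~\ref{as:smooth}.
Theorem~\ref{thm:main} retains both guarantees while a tree changes the behavior
policy, and adds global ones. Global results for PG itself rely on the policy
class. \citet{Robertson25} treat tabular softmax REINFORCE in finite-horizon
problems, \citet{Wang20} treat overparameterized networks, and
\citet{Fatkhullin23} treat Fisher-non-degenerate policies up to an approximation
error. Part (iv) needs no such condition.

Trees alone can be learned with $O(\sqrt N)$ regret
\citep{Kozuno21,Bai22,Fiegel23}, and with instance-dependent logarithmic regret
\citep{Shah26}. We claim no improvement on these regret bounds. With fixed
$\lambda\equiv1$, Eq.~\eqref{eq:mult} is the dilated-entropy recursion of
\citet{Kozuno21}, applied to a terminal loss estimate with the logarithmic
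smoothing of \citet{Neu15}. The quantity $D_n$ is the usual potential of that
method. What we add is the extension to the changing kernels $P^{\theta_n}$ and the
joint ascent inequality, which together control the current iterate of the coupled
process. Expected one-step improvement has been used to prove almost sure
convergence of natural PG by \citet{Mei22}. Our proof of (iii) adapts the
{\L}ojasiewicz method for stochastic gradient search \citep{Tadic15}.

Proposition~\ref{prop:counter} is related to the finding of \citet{Nota20} that
the common discounted PG update is not the gradient of any function. In our case
the obstruction comes from the response of the tree. \citet{Painter23} show that
Boltzmann tree search with average returns and a fixed temperature can recommend a
suboptimal policy. Our example shows that, in combination with PG, even
stationarity can fail.

\section{Conclusion}
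\label{sec:conclusion}

The averaging backup of PG-MCTL can keep the policy gradient from vanishing,
although it admits an averaged guarantee when PG is the faster learner. With a
multiplicative backup, PG and the tree ascend one objective. This gives almost sure
stationarity on a single timescale, a stationarity rate free of the tree size, and
global optimality when the mixing probability is learned.

Two questions remain for fixed mixing: whether (i) holds without
$\eta_n=O(\alpha_n)$, and whether the tree stays asymptotically optimal when
$\theta_n$ does not converge. Our results are theoretical, and comparing the two
backups empirically is left for future work.

\begin{thebibliography}{99}\small
\bibitem[Anthony et~al.(2017)]{Anthony17}
T.~Anthony, Z.~Tian, and D.~Barber. Thinking fast and slow with deep learning and
tree search. In \emph{Advances in Neural Information Processing Systems}, 2017.

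\bibitem[Auer et~al.(2002)]{Auer02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic
multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1):48--77, 2002.

\bibitem[Bai et~al.(2022)]{Bai22}
Y.~Bai, C.~Jin, S.~Mei, and T.~Yu. Near-optimal learning of extensive-form games
with imperfect information. In \emph{International Conference on Machine Learning}, 2022.

\bibitem[Fatkhullin et~al.(2023)]{Fatkhullin23}
I.~Fatkhullin, A.~Barakat, A.~Kireeva, and N.~He. Stochastic policy gradient
methods: Improved sample complexity for Fisher-non-degenerate policies. In
\emph{International Conference on Machine Learning}, 2023.

\bibitem[Fiegel et~al.(2023)]{Fiegel23}
C.~Fiegel, P.~M\'enard, T.~Kozuno, R.~Munos, V.~Perchet, and M.~Valko. Adapting to
game trees in zero-sum imperfect information games. In \emph{International
Conference on Machine Learning}, 2023.

\bibitem[Kakade and Langford(2002)]{Kakade02}
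S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement
learning. In \emph{International Conference on Machine Learning}, 2002.

\bibitem[Kar et~al.(2026)]{Kar26}
A.~Kar, S.~Chandak, R.~Singh, S.~Sinhahajari, E.~Moulines, S.~Bhatnagar, and
N.~Bambos. Policy gradient methods for non-Markovian reinforcement learning.
arXiv:2605.10816, 2026.

\bibitem[Kocsis and Szepesv\'ari(2006)]{Kocsis06}
L.~Kocsis and C.~Szepesv\'ari. Bandit based Monte-Carlo planning. In
\emph{European Conference on Machine Learning}, 2006.

\bibitem[Kozuno et~al.(2021)]{Kozuno21}
T.~Kozuno, P.~M\'enard, R.~Munos, and M.~Valko. Model-free learning for two-player
zero-sum partially observable Markov games with perfect recall. arXiv:2106.06279, 2021.

\bibitem[{\L}ojasiewicz(1965)]{Loj65}
S.~{\L}ojasiewicz. \emph{Ensembles semi-analytiques}. IHES lecture notes, 1965.

\bibitem[Mei et~al.(2022)]{Mei22}
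J.~Mei, W.~Chung, V.~Thomas, B.~Dai, C.~Szepesv\'ari, and D.~Schuurmans. The role
of baselines in policy gradient optimization. In \emph{Advances in Neural
Information Processing Systems}, 2022.

\bibitem[Morimura et~al.(2024)]{Morimura24}
T.~Morimura, K.~Ota, K.~Abe, and P.~Zhang. Policy gradient algorithms with Monte
Carlo tree learning for non-Markov decision processes. \emph{Reinforcement
Learning Journal}, 2024. arXiv:2206.01011.

\bibitem[Neu(2015)]{Neu15}
G.~Neu. Explore no more: Improved high-probability regret bounds for
non-stochastic bandits. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem[Nota and Thomas(2020)]{Nota20}
C.~Nota and P.~S. Thomas. Is the policy gradient a gradient? In \emph{International
Conference on Autonomous Agents and Multiagent Systems}, 2020.

\bibitem[Painter et~al.(2023)]{Painter23}
M.~Painter, M.~Baioumy, N.~Hawes, and B.~Lacerda. Monte Carlo tree search with
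Boltzmann exploration. In \emph{Advances in Neural Information Processing Systems}, 2023.

\bibitem[Robbins and Siegmund(1971)]{RS71}
H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost
supermartingales and some applications. In \emph{Optimizing Methods in
Statistics}, pp.~233--257. Academic Press, 1971.

\bibitem[Robertson et~al.(2025)]{Robertson25}
S.~Robertson, T.~Chu, B.~Dai, D.~Schuurmans, C.~Szepesv\'ari, and J.~Mei. REINFORCE
converges to optimal policies with any learning rate. In \emph{Advances in Neural
Information Processing Systems}, 2025.

\bibitem[Shah et~al.(2026)]{Shah26}
A.~Shah, R.~Anandanarayanan, S.~Moharir, and S.~Kalyanakrishnan. On-line learning
in tree MDPs by treating policies as bandit arms. In \emph{International Conference
on Autonomous Agents and Multiagent Systems}, 2026.

\bibitem[Tadi\'c(2015)]{Tadic15}
V.~B. Tadi\'c. Convergence and convergence rate of stochastic gradient search in
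the case of multiple and non-isolated extrema. \emph{Stochastic Processes and their
Applications}, 125(5):1715--1755, 2015.

\bibitem[Wang et~al.(2020)]{Wang20}
L.~Wang, Q.~Cai, Z.~Yang, and Z.~Wang. Neural policy gradient methods: Global
optimality and rates of convergence. In \emph{International Conference on Learning
Representations}, 2020.

\bibitem[Williams(1992)]{Williams92}
R.~J. Williams. Simple statistical gradient-following algorithms for connectionist
reinforcement learning. \emph{Machine Learning}, 8:229--256, 1992.
\end{thebibliography}

\appendix

\section{Proofs}
\label{app:proofs}

\subsection{Preliminaries}

We use two classical results, together with the fact that a series of martingale
differences with summable second moments converges almost surely.

\begin{lemma}[\citealp{RS71}]
\label{lem:rs}
Let $Z_n,X_n,Y_n$ be nonnegative adapted sequences with
$\E_nZ_{n+1}\le Z_n-X_n+Y_n$. Almost surely on the event $\{\sum_nY_n<\infty\}$,
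the sequence $Z_n$ has a finite limit and $\sum_nX_n<\infty$.
\end{lemma}

\begin{lemma}[\citealp{Loj65}]
\label{lem:loj}
If $F$ is real analytic near $z_0$, then there are $c>0$ and $\nu\in(1,2)$ such
that $\norm{\nabla F(z)}^2\ge c\,\abs{F(z)-F(z_0)}^\nu$ near $z_0$.
\end{lemma}

The \emph{record} of an episode lists, for each time, the observation, the choice
drawn from the tree, whether PG supplied the action, and the action. For the
averaging backup, we use the fixed setting with choices drawn from $\pi^\omega$.

\begin{lemma}
\label{lem:smooth}
For $\theta\in\Theta$, any $\omega$, and any function $f\ge0$ of the record,
\[
 \norm{\nabla_\theta\E^{\theta,\omega}f}\le G\,\E^{\theta,\omega}f,\qquad
 \norm{\nabla^2_\theta\E^{\theta,\omega}f}\le2G^2\,\E^{\theta,\omega}f.
\]
Consequently, for every $\omega$,
\begin{equation}
 \obj(\theta_{n+1},\omega)\ge\obj(\theta_n,\omega)
 +\alpha_n\langle\nabla_\theta\obj(\theta_n,\omega),\hat\nabla_n\rangle-G^4\alpha_n^2.
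 \label{eq:taylor}
\end{equation}
\end{lemma}

\begin{proof}
The probability $R$ of a possible record is a factor free of $\theta$ times at most
$L$ values of $\pi^\theta$. Hence $\norm{\nabla\log R}\le G$ and
$\norm{\nabla^2\log R}\le LB^2\le G^2$. This gives $\norm{\nabla R}\le GR$ and
$\norm{\nabla^2R}\le2G^2R$. Multiply by $f$ and sum over records.
Equation~\eqref{eq:taylor} is Taylor's formula for $f=g_0\le1$, with
$\norm{\hat\nabla_n}\le G$.
\end{proof}

We also note a property of Eq.~\eqref{eq:avg}. Since $\gamma_n\le u_n$, a visited
pair satisfies
\begin{equation}
 1\le\frac{u_n}{u_{n+1}}=1+\frac{\gamma_n}{1+u_n-\gamma_n}\le1+\gamma_n.
 \label{eq:uratio}
\end{equation}
In particular $1/u_{n+1}\le1/u_n+1$, so $1/n\le u_n\le1$ for every pair. Also
$q_n\in[0,1]$.

\subsection{Proposition \ref{prop:counter}}

\paragraph{Step 1: the problem.}
Let $\calO=\calA=\{0,1\}$. The observation $o_0$ is uniform and $o_1=o_2=o_0$. Only
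the last step is rewarded, by $a_0a_1a_2$ if $o_0=0$ and by $a_0$ if $o_0=1$. Let
$\hh_t$ be the history at time $t$ with all observations $0$ and all earlier
actions $1$. For $\theta\in\bbR^2$ with $\norm\theta\ge\frac12$ and polar angle
$\phi$, set
\[
 \pi^\theta(1|\hh_0)=\tfrac12-\tfrac1{16}\cos\phi,\qquad
 \pi^\theta(1|\hh_2)=\tfrac12+\tfrac1{16}\sin\phi,\qquad
 \pi^\theta(1|[1])=z(\phi),
\]
and $\pi^\theta(1|h)=\frac12$ at all other histories. The smooth $2\pi$-periodic
function $z:\bbR\to[\frac14,\frac34]$ is chosen in Step~4. For
$\norm\theta<\frac12$, multiply the deviations from $\frac12$ by a smooth radial
cutoff that vanishes near the origin. Then Assumption~\ref{as:smooth} holds on
$\bbR^2$.

In this proof, write $\sigma_t\triangleq\pi^\omega(1|\hh_t)$,
$m_t\triangleq\pi^{\theta,\omega}(1|\hh_t)$, and $\epsilon\triangleq(1-\lambda)/16$.
Since $2\obj=m_0m_1m_2+(1-\lambda)z(\phi)+\lambda\pi^\omega(1|[1])$, we have
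\begin{equation}
 2\,\partial_\phi\obj=k(\phi,\sigma)+(1-\lambda)z'(\phi),\qquad
 k(\phi,\sigma)\triangleq\epsilon\,m_1(m_2\sin\phi+m_0\cos\phi).
 \label{eq:field}
\end{equation}
Note that $\abs{k(\phi,\sigma)-k(\phi,\sigma')}\le\frac14\norm{\sigma-\sigma'}_\infty$.

\paragraph{Step 2: the equilibrium field has positive circulation.}
Let $s(x)\triangleq1/(1+e^{-\beta x})$. Define $\bar\sigma_t(\phi)$ for $t=2,1,0$ by
\[
 \bar Q_t\triangleq\prod_{t'>t}\bar m_{t'},\qquad
 \bar\sigma_t\triangleq s(\bar Q_t),\qquad
 \bar m_t\triangleq(1-\lambda)\pi^\theta(1|\hh_t)+\lambda\bar\sigma_t,
\]
and put $\bar k(\phi)\triangleq k(\phi,\bar\sigma(\phi))$. Write $x=\bar m_2>0$, so
that $dx/d\phi=\epsilon\cos\phi$. Then
$\bar m_1=f_1(x)\triangleq\frac{1-\lambda}2+\lambda s(x)$, and
$\bar m_0=f_0(x)-\epsilon\cos\phi$ for a smooth function $f_0$. Therefore
\[
 J\triangleq\int_0^{2\pi}\bar k\,d\phi
 =\epsilon\int_0^{2\pi}\big(xf_1(x)\sin\phi+f_0(x)f_1(x)\cos\phi-\epsilon f_1(x)\cos^2\phi\big)\,d\phi.
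\]
The middle term is the derivative of a periodic function and integrates to zero.
Integration by parts replaces the first term by
$\epsilon(f_1(x)+xf_1'(x))\cos^2\phi$. Since $f_1'>0$,
\[
 J=\epsilon^2\int_0^{2\pi}xf_1'(x)\cos^2\phi\,d\phi>0.
\]

\paragraph{Step 3: the iterates and the tree.}
When $\norm{\theta_n}\ge1$, we have $\hat\nabla_n=\chi_n\nabla\phi(\theta_n)$ with
$\abs{\chi_n}\le\bar\chi$, where the constant $\bar\chi$ depends only on $z$. The
vector $\nabla\phi(\theta)$ is orthogonal to $\theta$ and has norm $1/\norm\theta$.
By induction, the angles can be lifted to real numbers $\phi_n$ so that
\begin{equation}
 \norm{\theta_1}^2\le\norm{\theta_n}^2\le\norm{\theta_1}^2+\bar\chi^2\sum_{l\ge1}\alpha_l^2,\qquad
 \abs{\phi_{n+1}-\phi_n}\le\frac{\bar\chi\,\alpha_n}{\norm{\theta_1}^2}.
 \label{eq:annulus}
\end{equation}
This proves the compactness claim. Since
$\norm{\nabla_n}=\abs{\partial_\phi\obj(\theta_n,\omega_n)}/\norm{\theta_n}$, it
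remains to bound $\partial_\phi\obj$ from below.

Call a sample path \emph{$\delta$-slow} if there are real numbers $\psi_n$ with
$\abs{\phi_n-\psi_n}\le\delta$ and $n\abs{\psi_{n+1}-\psi_n}\le\delta$ for all large
$n$. We claim that there is $C_0>0$, depending only on $\lambda,\beta,M$ and not on
$z$, such that almost every $\delta$-slow path satisfies
\begin{equation}
 \limsup_n\norm{\sigma_n-\bar\sigma(\phi_n)}_\infty\le C_0\delta.
 \label{eq:track}
\end{equation}

Fix a pair $(\hh_t,a)$, and let $I_n$ indicate that episode $n$ visits it. Then
$\E_nI_n\ge\underline d\triangleq\frac12(\frac{1-\lambda}4)^3$. The series
$\sum_n(I_n-\E_nI_n)/n$ converges, so
$\sum_{l\le n}I_l/l\ge\underline d\log n-O(1)$. Suppose that $\iota_n=1$ eventually,
as is the case for $t=0$. Then eventually $\gamma_n\ge\min\{1,M\}/n$. Since
$\log u_{n+1}\le\log u_n-I_n\gamma_n/2$, we obtain $u_n=O(n^{-c_0/2})$ with
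$c_0\triangleq\underline d\min\{1,M\}$. In particular, $\iota_n=1$ eventually at the
next depth. By induction these bounds hold for all six pairs. Because $u_n\ge1/n$,
their bonuses satisfy $v_n\le\sqrt{u_n\log(2n)}\to0$. The return after action $0$
at $\hh_t$ is zero, so $q_n(\hh_t,0)=0$. With $q_{n,t}\triangleq q_n(\hh_t,1)$, it
follows that
\begin{equation}
 \sigma_{n,t}=s(q_{n,t})+o(1).
 \label{eq:logistic}
\end{equation}

Let $Q_{n,t}\triangleq\prod_{t'>t}m_{n,t'}$ be the expected return after
$(\hh_t,1)$. For this pair, Eq.~\eqref{eq:avg} reads
\[
 q_{n+1,t}=q_{n,t}+\bar\gamma_n(Q_{n,t}-q_{n,t})+\zeta_n,\qquad
 \bar\gamma_n\triangleq\gamma_n\E_nI_n.
\]
Here $c_0/n\le\bar\gamma_n\le1$ eventually, and the $\zeta_n$ are martingale
differences bounded by $2M/n$. Thus $R_n\triangleq\sum_{l\ge n}\zeta_l\to0$. Let
$C_1=C_1(\lambda,\beta)$ be a Lipschitz constant of all the $\bar Q_t$, and put
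$E_n\triangleq q_{n,t}+R_n-\bar Q_t(\psi_n)$. On a $\delta$-slow path, eventually
\[
 \abs{E_{n+1}}\le(1-\bar\gamma_n)\abs{E_n}
 +\bar\gamma_n\big(\abs{Q_{n,t}-\bar Q_t(\psi_n)}+\abs{R_n}+C_1\delta/c_0\big).
\]
As $\sum_n\bar\gamma_n=\infty$, the upper limit of $\abs{E_n}$ is at most that of
the last bracket. Replacing $\psi_n$ by $\phi_n$ gives
\[
 \limsup_n\abs{q_{n,t}-\bar Q_t(\phi_n)}
 \le\limsup_n\abs{Q_{n,t}-\bar Q_t(\phi_n)}+C_1(2+1/c_0)\delta.
\]
We have
$\abs{Q_{n,t}-\bar Q_t(\phi_n)}\le\sum_{t'>t}\abs{\sigma_{n,t'}-\bar\sigma_{t'}(\phi_n)}$,
and $s$ is $\frac\beta4$-Lipschitz. Applying Eq.~\eqref{eq:logistic} for $t=2,1,0$
in turn proves Eq.~\eqref{eq:track}. This argument is pathwise, so $\psi_n$ need not
be adapted.

\paragraph{Step 4: the choice of $z$.}
Fix $\delta\le J/(2\pi C_0)$ such that $2\pi/\delta$ is a positive integer. Choose a
smooth $2\pi$-periodic function $j$ with
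\[
 j\ge\frac J{4\pi},\qquad\int_0^{2\pi}j\,d\phi=J,\qquad j\ge1\ \text{ on }\delta\mathbb Z.
\]
It is obtained by adding narrow bumps of total mass $J/2$ per period to the
constant $J/(4\pi)$. Define $z$ by $(1-\lambda)z'=j-\bar k$. By Step~2, $z$ is
periodic. Since $J\le\int_0^{2\pi}\abs{\bar k}\le8\epsilon$, the variation of $z$
over a period is at most $16\epsilon/(1-\lambda)=1$. Its range thus has length at
most $\frac12$, and we choose the additive constant so that
$z\in[\frac14,\frac34]$. Equation~\eqref{eq:field} now gives
\begin{equation}
 2\,\partial_\phi\obj(\theta_n,\omega_n)\ge j(\phi_n)-\tfrac14\norm{\sigma_n-\bar\sigma(\phi_n)}_\infty.
 \label{eq:lower}
\end{equation}

On almost every $\delta$-slow path, the right side has lower limit at least
$J/(8\pi)$ by Eq.~\eqref{eq:track}. Under either additional condition of the
proposition, Eq.~\eqref{eq:annulus} shows that every path is $\delta$-slow, with
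$\psi_n=\phi_n$. This proves the second assertion.

For a general square-summable sequence, $\phi_{n+1}-\phi_n\to0$. If the distance
from $\phi_n$ to $\delta\mathbb Z$ has positive lower limit, then $\phi_n$
eventually stays between two adjacent grid points. The path is then $\delta$-slow
with constant $\psi_n$. Otherwise $\limsup_nj(\phi_n)\ge1$, and the right side of
Eq.~\eqref{eq:lower} has upper limit at least $\frac34$. In both cases
$\limsup_n\norm{\nabla_n}>0$. \qed

\subsection{Proposition \ref{prop:reverse}}

By Eq.~\eqref{eq:taylor},
\begin{equation}
 \E_n\obj(\theta_{n+1},\omega_n)\ge\obj_n+\alpha_n\norm{\nabla_n}^2-G^4\alpha_n^2.
 \label{eq:half}
\end{equation}
We bound the total effect of the tree updates. Changing the policy at one history
changes $\obj$ by at most the total variation distance between the two action
distributions. Changing one logit by $x$ moves a softmax distribution by at most
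$\abs x/4$ in that distance. Hence
\begin{equation}
 \abs{\obj_{n+1}-\obj(\theta_{n+1},\omega_n)}
 \le\frac\beta4\sum_{h,a}\big(\abs{q_{n+1}-q_n}+C\abs{v_{n+1}-v_n}\big)(h,a).
 \label{eq:drift}
\end{equation}
Let $\Gamma\le ML(1+\log N)$ be the sum of all step sizes $\gamma$ used in the first
$N$ episodes. The changes of $q$ sum to at most $\Gamma$.

Consider a backup with step $\gamma$ at $h$. By Eq.~\eqref{eq:uratio}, the quantity
$\log\sum_{a'}1/u(h,a')$, which is at least $\log2$, grows by at most $\gamma$. So
each bonus at $h$ increases by at most $\gamma/(2\sqrt{\log2})\le\gamma$. All
increases of $v$ therefore sum to at most $\abs{\calA}\Gamma$.

Only the bonus of the action taken can decrease, and it retains at least the
fraction $(1+\gamma)^{-1/2}\ge1-\gamma/2$ of its value. Write
$v=\min\{v,v_1\}+(v-v_1)^+$, where $v_1=\sqrt{\log\abs{\calA}}$ is the initial
bonus. The first part decreases by at most $\gamma v_1/2\le\gamma\abs{\calA}$ in
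this backup. The second part starts at zero and is nonnegative, so its total
decrease is at most its total increase, which is at most that of $v$. All absolute
changes of $v$ thus sum to at most $3\abs{\calA}\Gamma$.

The right sides of Eq.~\eqref{eq:drift} for $n\le N$ therefore sum to at most
$\beta(1+C\abs{\calA})\Gamma$. Summing Eq.~\eqref{eq:half} and using
$0\le\obj\le1$ gives the stated bound. If $\alpha_n\to0$ and $n\alpha_n\to\infty$,
the bound is $o(\sum_{n\le N}\alpha_n)$. Then $\liminf_n\E\norm{\nabla_n}^2=0$, and
Fatou's lemma finishes the proof. \qed

\subsection{Propositions \ref{prop:ascent} and \ref{prop:compare}}

Fix $n$, and write $\eta=\eta_n$ and $\xi\triangleq\eta\ell/x_L$. The definitions
give
\[
 0\le y_0\le\dots\le y_L=\frac\xi{1+\xi},\qquad x_ty_t=y_0=\frac{\eta\ell}{1+\xi}.
\]
Since $1/(1+\xi)\ge1-\xi$ and $1/(1-y_t)\le1+\xi$, for $0\le t\le L$ we have
\begin{equation}
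 y_0\ge\eta\ell-\frac{\eta^2}{x_L},\qquad\frac{y_t}{1-y_t}\le\frac{\eta\ell}{x_t}.
 \label{eq:ybounds}
\end{equation}
The behavior policy has full support, and a trajectory has probability
$p(h_T)x_L$. For each of the $K$ action sequences, $p(h_T)$ sums to one over the
observation sequences. Therefore
\begin{equation}
 \E_n[1/x_L]=K.
 \label{eq:K}
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:ascent}]
\emph{Step 1: the size of a backup.} Write
$P_t(i)\triangleq P^{\theta_n}(a_t|h_t,i)$, $\sigma_t\triangleq\omega_n(\cdot|h_t)$,
and $\sigma_t'\triangleq\omega_{n+1}(\cdot|h_t)$. Let
$\tilde\sigma_t(i)\triangleq\sigma_t(i)P_t(i)/\mu_t$ be the posterior distribution
of the choice given $a_t$. Equation~\eqref{eq:mult} is equivalent to
\[
 \sigma_t'-\sigma_t=\frac{y_t}{1-y_t}\,(\sigma_t-\tilde\sigma_t).
\]
Let $\mu_t'$ and $x_t'$ be the analogues of $\mu_t$ and $x_t$ for
$(\theta_n,\omega_{n+1})$ along the same trajectory. Then
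\[
 \mu_t'=\frac{\mu_t-y_{t+1}\sum_i\sigma_t(i)P_t(i)^2}{1-y_t},\qquad
 \mu_t^2\le\sum_i\sigma_t(i)P_t(i)^2\le\mu_t.
\]
Hence $\mu_t(1-y_{t+1})/(1-y_t)\le\mu_t'\le\mu_t$. Taking products gives
$x_t(1-y_t)\le x_t'\le x_t$. Put $s_t\triangleq x_t'y_t/(1-y_t)$. By
Eq.~\eqref{eq:ybounds},
\begin{equation}
 x_t'(\sigma_t'-\sigma_t)=s_t(\sigma_t-\tilde\sigma_t),\qquad
 \eta\ell-\frac{\eta^2}{x_L}\le y_0\le s_t\le\eta\ell.
 \label{eq:st}
\end{equation}

\emph{Step 2: the effect on the return and its gradient.} Hold $\theta_n$ and the
realized $\omega_{n+1}$ fixed, and let $f$ be a function of the record of a fresh
episode. Replace $\omega_n$ by $\omega_{n+1}$ at times $0,1,\dots,T$ in that order,
as in the performance difference lemma \citep{Kakade02}. The replacement at time
$t$ matters only if $h_t$ is reached, which has probability $p(h_t)x_t'$. By
Eq.~\eqref{eq:st}, it changes the expectation of $f$ by at most
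$x_t'\norm{\sigma_t'-\sigma_t}_1\max\abs f\le2\eta\max\abs f$.

Take for $f$ the product of $g_0$ and a unit directional derivative, at $\theta_n$,
of the log-probability of the record. This $f$ does not depend on $\omega$ and is
bounded by $G$. Its expectation is the corresponding derivative of $\obj$. Thus
\begin{equation}
 \norm{\nabla_\theta\obj(\theta_n,\omega_{n+1})-\nabla_n}\le2LG\eta.
 \label{eq:cross}
\end{equation}
For $f=g_0$, the same replacements give the identity
\begin{equation}
 \obj(\theta_n,\omega_{n+1})-\obj_n
 =\sum_{t=0}^Tp(h_t)\,s_t\,\langle\sigma_t-\tilde\sigma_t,\,W_n(h_t,\cdot)\rangle.
 \label{eq:pdl}
\end{equation}
Each inner product lies in $[-1,1]$, so this difference is at most $L\eta$ in
absolute value. Together with Lemma~\ref{lem:smooth}, Eqs.~\eqref{eq:cross}
and~\eqref{eq:pdl} prove the two pathwise bounds of the proposition.

\emph{Step 3: the expected gain.} By Eq.~\eqref{eq:st}, replacing every $s_t$ by
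$\eta\ell$ changes the right side of Eq.~\eqref{eq:pdl} by at most $L\eta^2/x_L$.
Let $U_n(h,a)$ be the expectation of $g_0$ under $(\theta_n,\omega_n)$ given
$(h,a)$. Then $W_n(h,i)=\sum_aP^{\theta_n}(a|h,i)U_n(h,a)$. Put
$\bar W_n(h)\triangleq\sum_i\omega_n(i|h)W_n(h,i)$. We have
\begin{align*}
 \E_n[\ell\,\sigma_t(i)\mid h_t=h]&=\omega_n(i|h)\,(1-\bar W_n(h)),\\
 \E_n[\ell\,\tilde\sigma_t(i)\mid h_t=h]
 &=\omega_n(i|h)\sum_aP^{\theta_n}(a|h,i)(1-U_n(h,a))=\omega_n(i|h)\,(1-W_n(h,i)).
\end{align*}
The difference is $\omega_n(i|h)(W_n(h,i)-\bar W_n(h))$. Its inner product with
$W_n(h,\cdot)$ is the variance in the definition of $V_n$. Using Eq.~\eqref{eq:K},
we conclude that
\[
 \E_n\obj(\theta_n,\omega_{n+1})\ge\obj_n+\eta V_n-LK\eta^2.
\]
Apply Eq.~\eqref{eq:taylor} with $\omega=\omega_{n+1}$, and then Eq.~\eqref{eq:cross}:
\[
 \E_n\obj_{n+1}\ge\E_n\obj(\theta_n,\omega_{n+1})
 +\alpha_n\norm{\nabla_n}^2-2LG^2\alpha_n\eta-G^4\alpha_n^2.
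\]
Finally, $2LG^2\alpha_n\eta\le G^4\alpha_n^2+L^2\eta^2$ and $L\le K$. This proves
Eq.~\eqref{eq:ascent}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compare}]
Along the trajectory, put
$P_t^\circ\triangleq P^{\theta_n}(a_t|h_t,i^\circ(h_t))$,
$\pi_t^\circ\triangleq\pi^\circ(a_t|h_t)$,
$w_t\triangleq\prod_{t'<t}\pi^\circ_{t'}$, and $z_t\triangleq-\log(1-y_t)$. The
function $-\log(1-y)$ is convex and vanishes at zero, so
$-\log(1-P_t^\circ y_{t+1})\le P_t^\circ z_{t+1}$. By Eq.~\eqref{eq:mult} and
$w_{t+1}=w_t\pi_t^\circ$,
\[
 D_{n+1}-D_n\le\sum_{t=0}^Tw_t(P_t^\circ z_{t+1}-z_t)
 =w_Lz_L-z_0+\sum_{t=0}^Tw_t(P_t^\circ-\pi_t^\circ)z_{t+1}.
\]
Since $y_t\le z_t\le y_t/(1-y_t)$, Eq.~\eqref{eq:ybounds} gives
\[
 D_{n+1}-D_n\le\eta\,\frac{w_L\ell}{x_L}-\eta\ell+\frac{\eta^2}{x_L}
 +\eta\sum_{t=0}^T\frac{w_t\abs{P_t^\circ-\pi_t^\circ}}{x_{t+1}}.
\]
Importance sampling gives $\E_n[w_L\ell/x_L]=1-\obj(\pi^\circ)$, while
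$\E_n\ell=1-\obj_n$. The $t$-th term of the last sum has expectation
\[
 \sum_{h\text{ at time }t}p(h)w(h)\,\norm{P^{\theta_n}(\cdot|h,i^\circ(h))-\pi^\circ(\cdot|h)}_1\le\delta_n.
\]
Equation~\eqref{eq:K} completes the proof.
\end{proof}

\subsection{Theorem \ref{thm:main}}

\paragraph{The finite-time bounds.}
Summing Eq.~\eqref{eq:ascent} and using $0\le\obj\le1$ gives Eq.~\eqref{eq:stat}.
With adaptive mixing, let $\pi^\circ$ be a deterministic optimal policy and
$i^\circ(h)$ its action at $h$. Then $\delta_n=0$, and Eq.~\eqref{eq:compare}
becomes
\begin{equation}
 \E_nD_{n+1}\le D_n-\eta_n\Delta_n+K\eta_n^2.
 \label{eq:Dopt}
\end{equation}
For the policy that defines $S$, we have $D_1=S\log(\abs{\calA}/\lambda_1)$. Since
$D_n\ge0$, summing gives Eq.~\eqref{eq:regret}.

From now on assume the summability conditions. All statements below hold almost
surely, and constants may depend on the sample path. Lemma~\ref{lem:rs} applied to
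$1-\obj_n$ shows that
\begin{equation}
 \obj_n\to\obj_\infty\ \text{ for some }\obj_\infty,\qquad
 \sum_n\big(\alpha_n\norm{\nabla_n}^2+\eta_nV_n\big)<\infty.
 \label{eq:finite}
\end{equation}
The martingale series $\sum_n\alpha_n(\hat\nabla_n-\nabla_n)$ converges. Hence
\begin{equation}
 \theta_n\text{ converges whenever }\textstyle\sum_n\alpha_n\norm{\nabla_n}<\infty.
 \label{eq:length}
\end{equation}

\paragraph{Part (i).}
By Proposition~\ref{prop:ascent}, $\norm{\nabla_{n+1}-\nabla_n}=O(\alpha_n)$.
Therefore
\[
 \big|\,\norm{\nabla_{n+1}}^3-\norm{\nabla_n}^3\big|=O\big(\alpha_n\norm{\nabla_n}^2+\alpha_n^3\big),
\]
which is summable by Eq.~\eqref{eq:finite}. So $\norm{\nabla_n}$ converges. The
limit is zero by Eq.~\eqref{eq:finite} and $\sum_n\alpha_n=\infty$.

\paragraph{Part (ii).}
Fix $i^\circ$ and a policy $\pi^\circ$ with rational probabilities. Put
$X_n\triangleq\obj(\pi^\circ)-\obj_n-L\delta_n$, and write Eq.~\eqref{eq:compare} as
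\[
 \E_nD_{n+1}\le D_n-\eta_nX_n^++(\eta_nX_n^-+K\eta_n^2).
\]
On the event $\{\liminf_nX_n>0\}$, the bracket is summable but
$\sum_n\eta_nX_n^+=\infty$. By Lemma~\ref{lem:rs}, this event is null. Thus
$\liminf_nX_n\le0$ simultaneously for the countably many pairs
$(i^\circ,\pi^\circ)$.

Suppose that $\theta_n\to\theta_\infty$. By backward induction,
$\obj(\theta_\infty,\cdot)$ is maximized by a deterministic tree policy $i^\circ$.
Let $\pi^\circ$ tend through rational policies to the policy
$h\mapsto P^{\theta_\infty}(\cdot|h,i^\circ(h))$. Then $\lim_n\delta_n$ tends to
zero, and we obtain $\obj_\infty\ge\max_\omega\obj(\theta_\infty,\omega)$. The
reverse inequality holds because
$\obj(\theta_n,\omega)\to\obj(\theta_\infty,\omega)$ uniformly in $\omega$.

\paragraph{Part (iii).}
Choose $c_1>0$ with $c_1\alpha_n\le\eta_n$, and put
\[
 \Phi_n\triangleq\norm{\nabla_n}^2+c_1V_n,\qquad E_n\triangleq\sum_{k\ge n}\alpha_k\Phi_k<\infty.
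\]
We show that $E_n$ decays faster than $1/\tau_n$, and then apply
Eq.~\eqref{eq:length}.

Define $F(\theta,s)\triangleq\obj(\theta,\omega)$ with
$\omega(i|h)=s_{h,i}^2/\sum_{i'}s_{h,i'}^2$. This function is analytic near the
compact product of $\Theta$ and the unit spheres $\{\norm{s_h}=1\}$. At the point
$(\theta_n,\sqrt{\omega_n})$,
\[
 \frac{\partial F}{\partial s_{h,i}}=2d_n(h)\sqrt{\omega_n(i|h)}\,\big(W_n(h,i)-\bar W_n(h)\big).
\]
Since $d_n(h)\le p(h)$, we have $\norm{\nabla F}^2\le\norm{\nabla_n}^2+4V_n$ there.
The limit points of $(\theta_n,\sqrt{\omega_n})$ form a compact set on which
$F=\obj_\infty$. Cover it by finitely many neighborhoods from Lemma~\ref{lem:loj},
and take the largest exponent. As $\abs{F-\obj_\infty}\le1$, we obtain $c_2>0$ and
$\nu\in(1,2)$ such that
\begin{equation}
 \Phi_n\ge c_2\abs{\obj_\infty-\obj_n}^\nu\qquad\text{for all large }n.
 \label{eq:loj}
\end{equation}

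Let $\zeta_n\triangleq\obj_{n+1}-\E_n\obj_{n+1}$. By Proposition~\ref{prop:ascent},
$\abs{\zeta_n}$ is at most a deterministic multiple of $\eta_n$, and
$e_n=O(\eta_n^2)$. Hence $\sum_n\tau_n^r(e_n-\zeta_n)$ converges. As $\tau_n$ is
increasing, Abel summation gives $\sum_{k\ge n}(e_k-\zeta_k)=o(\tau_n^{-r})$.
Equation~\eqref{eq:ascent} implies
$\alpha_k\Phi_k\le\obj_{k+1}-\obj_k+e_k-\zeta_k$. Summing over $k\ge n$ gives,
eventually,
\[
 E_n\le\obj_\infty-\obj_n+\tau_n^{-r}.
\]
By Eq.~\eqref{eq:loj}, every large $k$ therefore satisfies
\[
 E_k\le2\tau_k^{-r}\qquad\text{or}\qquad E_{k+1}\le E_k-c_2\alpha_k(E_k/2)^\nu.
\]
Take $n$ large with $E_n>0$, and consider the indices $k<n$ with
$\tau_k\ge\tau_n/2$. If one of them satisfies the first alternative, then
$E_n\le E_k\le2^{1+r}\tau_n^{-r}$. Otherwise, convexity of $x\mapsto x^{1-\nu}$
gives
\[
 E_{k+1}^{1-\nu}\ge E_k^{1-\nu}+(\nu-1)2^{-\nu}c_2\,\alpha_k
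\]
for all of them. Their learning rates sum to at least $\tau_n/2-\sup_k\alpha_k$, so
$E_n=O(\tau_n^{-1/(\nu-1)})$. In both cases $E_n=O(\tau_n^{-r'})$, where
$r'\triangleq\min\{r,1/(\nu-1)\}>1$.

On the block $\{n:2^l\le\tau_n<2^{l+1}\}$, the sum of $\alpha_n$ is $O(2^l)$ and the
sum of $\alpha_n\norm{\nabla_n}^2$ is $O(2^{-lr'})$. By Cauchy--Schwarz, the sum of
$\alpha_n\norm{\nabla_n}$ on this block is $O(2^{l(1-r')/2})$. This is summable over
$l$, and Eq.~\eqref{eq:length} applies.

\paragraph{Part (iv).}
Lemma~\ref{lem:rs} and Eq.~\eqref{eq:Dopt} give, for every deterministic optimal
$\pi^\circ$,
\begin{equation}
 \sup_nD_n<\infty,\qquad\sum_n\eta_n\Delta_n<\infty.
 \label{eq:Dbounded}
\end{equation}
Since $\Delta_n$ converges and $\sum_n\eta_n=\infty$, its limit is zero.

Let $U^*(h,a)$ be the largest expectation of $g_0$ achievable from $(h,a)$, and let
$U^*(h)\triangleq\max_aU^*(h,a)$. Telescoping shows that every policy satisfies
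\begin{equation}
 \obj^*-\obj(\pi)=\E^\pi\Big[\sum_{t=0}^T\big(U^*(h_t)-U^*(h_t,a_t)\big)\Big].
 \label{eq:gaps}
\end{equation}
The integrand is nonnegative and does not depend on $\theta$.
Lemma~\ref{lem:smooth} thus gives
\begin{equation}
 \norm{\nabla_n}\le G\Delta_n,
 \label{eq:self}
\end{equation}
and hence $\nabla_n\to0$.

\paragraph{Part (v).}
If $\alpha_n=O(\eta_n)$, then Eqs.~\eqref{eq:Dbounded} and~\eqref{eq:self} give
$\sum_n\alpha_n\norm{\nabla_n}<\infty$. So $\theta_n$ converges by
Eq.~\eqref{eq:length}. In particular, $\inf_n\pi^{\theta_n}(a|h)>0$ for all $(h,a)$.
For the rate, we first show that there is $c_3>0$ with
\begin{equation}
 V_n\ge c_3\Delta_n\qquad\text{for all large }n.
 \label{eq:dom}
\end{equation}

Call $a$ optimal at $h$ if $U^*(h,a)=U^*(h)$. Let $\calH^*$ consist of the histories
with $p(h)>0$ that contain only optimal actions and at which some action is not
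optimal. For $h\in\calH^*$, fix an optimal action $a_h$. Let $\calB_h$ consist of
$\pg$ and the actions that are not optimal at $h$. Split Eq.~\eqref{eq:gaps}
according to the first pair $(h,a)$ at which the action is not optimal. Given this
pair, the expected sum is $U^*(h)-U_n(h,a)\le1$. Such an action can only come from
a choice in $\calB_h$, so
\begin{equation}
 \Delta_n\le\sum_{h\in\calH^*}d_n(h)\,\omega_n(\calB_h|h).
 \label{eq:bad}
\end{equation}

Fix $h\in\calH^*$. Some deterministic optimal policy takes the actions in $h$ and
then $a_h$. By Eq.~\eqref{eq:Dbounded} for that policy, $\omega_n(a_h|h)$ and
$d_n(h)$ are bounded away from zero. Equation~\eqref{eq:gaps} gives
\[
 \Delta_n\ge d_n(h)\,\omega_n(a_h|h)\,\big(U^*(h)-W_n(h,a_h)\big)\ge0,
\]
so $W_n(h,a_h)\to U^*(h)$. For $i\in\calB_h$, we have
$W_n(h,i)\le\sum_aP^{\theta_n}(a|h,i)U^*(h,a)$. This is at most
$U^*(h)-2\varepsilon$ for some $\varepsilon>0$ independent of $n$, because
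$\pi^{\theta_n}$ is bounded below. The variance is the sum, over unordered pairs of
choices, of the product of their probabilities and their squared difference. Hence,
eventually,
\[
 \Var_{i\sim\omega_n(\cdot|h)}[W_n(h,i)]\ge\varepsilon^2\,\omega_n(a_h|h)\,\omega_n(\calB_h|h).
\]
Multiply by $p(h)d_n(h)$, sum over the finite set $\calH^*$, and compare with
Eq.~\eqref{eq:bad}. This proves Eq.~\eqref{eq:dom}.

Now let $0<r<2\kappa-1$ and $Z_n\triangleq n^r\Delta_n$. By Eq.~\eqref{eq:ascent},
$\E_nZ_{n+1}\le Z_n+Y_n$ with the adapted sequence
\[
 Y_n\triangleq\big[(n+1)^r(\Delta_n-\eta_nV_n)-Z_n\big]^++(n+1)^re_n.
\]
Since $\kappa<1$, we have $(1+1/n)^r(1-c_3\eta_n)\le1$ for large $n$. By
Eq.~\eqref{eq:dom}, the first term of $Y_n$ is therefore eventually zero. The second
term is $O(n^{r-2\kappa})$, which is summable. By Lemma~\ref{lem:rs}, $Z_n$ is
bounded. Letting $r$ increase to $2\kappa-1$ along a sequence gives
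$\Delta_n=o(n^{-r})$ for every $r<2\kappa-1$. Equation~\eqref{eq:self} gives the
same rate for $\norm{\nabla_n}$. \qed

\end{document}
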